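# Half of the data per island: a sharp threshold for mini-batch parallel SMC and MCMC in regular discrete models

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel sequential Monte Carlo (SMC$_\parallel$) takes a weighted average of $P$ independent samplers, or islands, and has mean square error $O(1/P)$. We determine how much of this guarantee survives when each island sees only its own random fraction $f$ of the $m$ data points. We treat regular models with finitely-valued data and at least two parameters, and measure the worst error over data sets close to the model. For $f\ge 1/2$, the rate $1/P$ is attainable in the limit $m\to\infty$. For $f<1/2$, every scheme with non-negative weights has error bounded below by a constant unless $P$ is exponential in $m$. This holds whatever the islands compute, and the weights may be biased or have no moments. Signed weights restore convergence for $f<1/2$, and their optimal rate in the limit $m\to\infty$ is $P^{-f/(1-f)}$ up to logarithmic factors. For a target tempered to the power $\lambda$, the threshold is $f/(1-f)=\lambda$.

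## 1 Introduction

Consistent Monte Carlo methods are the benchmark for uncertainty quantification in Bayesian learning, but they pass over the training data many times. Two remedies are common: run independent samplers on separate machines, or let a sampler work with mini-batches. This paper asks how far the first remedy can compensate for the information lost through the second.

Given a likelihood $\mathcal L$ and a prior $\pi_0$, the goal is to estimate expectations $\pi(\varphi)$ under $\pi\propto\mathcal L\pi_0$. The method SMC$_\parallel$ runs $P$ independent SMC samplers with $N$ particles each, and weights them by their estimates of the normalizing constant [1, 2]. Parallel Markov chain Monte Carlo (MCMC$_\parallel$) uses equal weights. Liang et al. [1] prove that SMC$_\parallel$ has mean square error at most $C/(NP)$ when every island uses the full likelihood. As a further direction they propose mini-batch moves, with non-negative weights that are either biased or corrected by Bernoulli or Poisson augmentation. Mini-batch SMC samplers have been developed and tested in [3, 4].

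Several obstacles to subsampling are known. Jacob and Thiery [5] show that unbiased estimators cannot in general be converted into non-negative unbiased ones. Bardenet et al. [6] show that a natural non-negative unbiased likelihood estimator has very large variance, and Quiroz et al. [7] work with signed estimators instead. Zhang et al. [8] and Johndrow et al. [9] bound the cost of a single subsampling Markov chain from below. These results leave room for many islands with well-chosen biased weights, since only a ratio of weighted sums has to be accurate. We know of no earlier lower bound covering that possibility.

Our constructions adapt classical ideas. Half-samples reproduce the sampling variability of the full data [10, 11], and mini-batch noise acts like a temperature [12]. Excess Gaussian noise can be removed by a signed kernel [13]. The exponent $\min\{1,f/(1-f)\}$ also occurs in lossy population recovery [14], where the lower bound is information-theoretic. That kind of argument cannot give our lower bounds, because the islands jointly hold enough information to attain the rate $1/P$ for every $f$. The obstruction lies in the weighted average itself.

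For regular models with finitely-valued data, dimension $d\ge2$, and islands that subsample independently, our contributions are:

- **(a)** For $f<1/2$ and large $m$, non-negative weights have constant worst-case error for all $2\le P\le e^{cm}$. For data drawn from the Bayesian model, their average error in this range is at least $c/\sqrt{\log P}$ (Theorem 4.1).
- **(b)** In the limit $m\to\infty$, the optimal worst-case rate is $1/P$ for $f\ge1/2$. For $f<1/2$, the optimal rate over all real weights is $P^{-f/(1-f)}$ up to logarithms (Theorem 4.2).

The lower bounds are the main new part.

## 2 Setup and Algorithms

**The model** has observations in $\{1,\dots,K\}$ with probability vector $q_\theta$, where $\theta\in\Theta\subset\mathbb R^d$ and $d\ge2$. It is smooth and identifiable, with non-singular Fisher information $\mathcal I(\theta)$ (Assumption A.1). An example is identifiable softmax regression with finitely-valued covariates of known distribution.

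A data set of size $m$ is summarized by its count vector $t$. For a fixed $\lambda>0$ the target is
$$\pi_t(d\theta)\propto\prod_{j=1}^K q_\theta(j)^{\lambda t_j}\,\pi_0(d\theta).$$
The posterior has $\lambda=1$, and the intermediate SMC targets have $\lambda<1$. We fix a closed ball $\Theta_0$ in the interior of $\Theta$ and consider the data sets
$$\mathcal T_m=\{t:\ |t/m-q_\theta|\le m^{-1/3}\text{ for some }\theta\in\Theta_0\}.$$
Data generated from any $\theta\in\Theta_0$ lie in $\mathcal T_m$ with probability tending to one.

**The mini-batch parallel algorithm** is Algorithm 1. Fix $f\in(0,1)$ and put
$$k=\lfloor fm\rfloor,\qquad \kappa=\frac f{1-f}.$$

> **Algorithm 1: mini-batch SMC$_\parallel$ and MCMC$_\parallel$**
>
> For $p=1,\dots,P$, independently and in parallel:
> 1. Receive the values of $k$ data points, drawn uniformly without replacement.
> 2. Apply a randomized rule to this list.
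> 3. Output a weight $W_p\in\mathbb R$ and a finite signed measure $\nu_p$ of total mass one.

The estimator is the one used in [1]:
$$\hat\varphi=\frac{\sum_pW_p\,\nu_p(\varphi)}{\sum_pW_p}.\tag{1}$$

A *signed scheme* is any choice of the rule in step 2. The rule is the same for all islands and may depend on $m,P,f,\lambda$ and the model. A scheme is *non-negative* if $W_p\ge0$ and $\nu_p$ is a probability measure.

Computation within an island is unrestricted. Any number of particles, adaptive tempering steps and mini-batch gradient steps is allowed, as long as the island touches at most $k$ distinct, uniformly sampled data points. Under that restriction, both kinds of weight proposed in [1] give non-negative schemes.

**The error** at a data set is
$$\mathcal E(t)=\sup_{|\varphi|\le1}\mathbb E\min\{(\hat\varphi-\pi_t(\varphi))^2,\,4\},\tag{2}$$
where the loss is $4$ if the weights sum to zero. The cap is inactive for non-negative schemes, and our upper bounds hold without it. Let $R_m^+(P)$ and $R_m^\pm(P)$ be the infima of $\sup_{t\in\mathcal T_m}\mathcal E(t)$ over non-negative and signed schemes respectively.

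## 3 Comparison of non-negative and signed weights

This section is informal. For large $m$, in suitable local coordinates, the target is $\mathcal N(\mu,I)$ and an island's maximum likelihood estimate is
$$X\sim\mathcal N(\mu,\sigma^2I),\qquad \sigma^2=\lambda/\kappa.$$

**Equal weights.** If $\sigma\le1$, the island adds noise of variance $1-\sigma^2$ to $X$ and obtains a sample from the target. For the posterior this condition is $f\ge1/2$. If $\sigma>1$, noise has to be removed, which a signed kernel can do approximately.

**Examples.** Non-negative weights can also remove noise, in two ways.

First, take
$$W=\exp\{(\sigma^2-1)|X|^2/(2\sigma^4)\},\qquad \nu=\delta_{X/\sigma^2}.\tag{3}$$
The weighted law of $X/\sigma^2$ is exactly $\mathcal N(\mu,I)$, for every $\mu$. So a lower bound cannot rest on the bias at $P=\infty$.

Second, in one dimension take $W=e^{aX}$ with $a$ very large, so that the island with the largest $X$ receives all the weight. The maximum of $P$ Gaussians has variance $O(1/\log P)$. The winning island can therefore locate $\mu$ increasingly well, uniformly in $\mu$. So a lower bound must also handle degenerate weights, and must use $d\ge2$.

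**The idea of the lower bounds.** In both examples the typical size of the weights grows as $\mu$ moves. We move $\mu$ around a large circle and examine the point where the weights are largest. There the circle is nearly straight, and the weights grow in neither direction along it. This turns out to be incompatible with removing noise in that direction.

## 4 Mini-batch SMC$_\parallel$ and MCMC$_\parallel$ methods

We now state the complexity results. Assumption A.1 and all proofs are in Appendix A. The positive constants $c,C,m_0,P_0$ depend only on the model, $\Theta_0$, $\lambda$ and $f$.

**Theorem 4.1 (non-negative weights).** *Let Assumption A.1 hold and let $\lambda>\kappa$. For $m\ge m_0$ and $2\le P\le e^{cm}$,*
$$R_m^+(P)\ge c.$$
*More precisely, every non-negative scheme has the following two properties.*

*(a) Every ball of radius $C\sqrt{(\log P)/m}$ inside $\Theta_0$ contains a point $\theta$ such that $\mathcal E(t)\ge c$, where $t$ is obtained by rounding $mq_\theta$.*

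*(b) If $\theta\sim\pi_0$ and the data are i.i.d. from $q_\theta$, then $\mathcal E(t)\ge c$ with probability at least $c/\sqrt{\log P}$.*

**Theorem 4.2 (optimal rates).** *Let Assumption A.1 hold, let $P\ge P_0$, and let $m$ be sufficiently large depending on $P$.*

*(a) If $\lambda\le\kappa$, then $c/P\le R_m^\pm(P)\le R_m^+(P)\le 2/P$.*

*(b) If $\lambda>\kappa$, then*
$$c\,(\log P)^{-8}\,P^{-\kappa/\lambda}\le R_m^\pm(P)\le C\,(\log P)^{3d/2}\,P^{-\kappa/\lambda}.$$

The radius in Theorem 4.1(a) has the optimal order, by the next result.

**Proposition 4.3.** *Let Assumption A.1 hold and let $\lambda>\kappa$. For each $\theta_0\in\Theta_0$ there are non-negative schemes such that, for all fixed $r\ge1$ and $P$,*
$$\limsup_{m\to\infty}\ \sup_{|t-mq_{\theta_0}|\le r\sqrt m}\mathcal E(t)\le e^{Cr^2}P^{-\kappa/\lambda}.$$

**Mini-batch islands in a nutshell.** In these models, with large $m$, islands holding a fraction $f$ of the data can follow the tempering path at the full Monte Carlo rate up to $\lambda=f/(1-f)$, and no further. For the posterior, the optimal worst-case errors are:

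| | non-negative weights | signed weights |
|---|---|---|
| $f\ge1/2$ | $\Theta(1/P)$ | $\Theta(1/P)$ |
| $f<1/2$ | $\Theta(1)$ for $2\le P\le e^{cm}$ | $P^{-f/(1-f)}$ up to logarithms |

A rough pilot estimate helps little. Suppose $f<1/2$ and the posterior's location is known to within $r$ standard deviations, with $r$ large. Then non-negative schemes need $e^{\Theta(r^2)}$ islands to reach a small constant error.

## 5 Further Directions

- Determine the exact average-case rate in Theorem 4.1(b).
- Allow continuous data, shared random seeds, or data subsets coordinated between islands.
- Find the threshold for singular models such as neural networks.

### 5.1 Discussion of Limitations

The lower bounds concern the estimator (1). They do not apply to methods that average parameter values across machines, such as consensus Monte Carlo [15]. Nor do they apply when islands receive full-data summaries, as with the control variates of [3]. They constrain the number of distinct data points an island sees, and do not bound the number of passes it needs over them.

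The upper bounds are asymptotic in $m$ and exploit the Gaussian shape of the target. Their role is to show that the threshold and the exponent are sharp. We do not propose them as algorithms for deep networks.

## 6 Conclusion

In regular discrete models of dimension at least two, the $1/P$ rate of SMC$_\parallel$ can survive independent subsampling of a large data set exactly when each island sees at least half of it. Below one half, non-negative weights need exponentially many islands in the worst case. Signed weights converge polynomially, with optimal exponent $f/(1-f)$.

## References

1. X. Liang, J. M. Lukens, S. Lohani, B. T. Kirby, T. A. Searles, X. Qiu, K. J. H. Law. Comparison of parallel SMC and MCMC for Bayesian deep learning. arXiv:2402.06173.
2. N. Whiteley, A. Lee, K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, 2016.
3. D. Gunawan, K.-D. Dang, M. Quiroz, R. Kohn, M.-N. Tran. Subsampling sequential Monte Carlo for static Bayesian models. *Stat. Comput.*, 2020.
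4. A. Millard, J. Murphy, P. Green, S. Maskell. Investigating batch inference in a sequential Monte Carlo framework for neural networks. arXiv:2601.21983.
5. P. E. Jacob, A. H. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.
6. R. Bardenet, A. Doucet, C. Holmes. On Markov chain Monte Carlo methods for tall data. *JMLR*, 2017.
7. M. Quiroz, M.-N. Tran, M. Villani, R. Kohn, K.-D. Dang. The block-Poisson estimator for optimally tuned exact subsampling MCMC. *J. Comput. Graph. Statist.*, 2021.
8. R. Zhang, A. F. Cooper, C. De Sa. Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*, 2020.
9. J. E. Johndrow, N. S. Pillai, A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.
10. J. A. Hartigan. Using subsample values as typical values. *JASA*, 1969.
11. D. N. Politis, J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 1994.
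12. D. Li, W. H. Wong. Mini-batch tempered MCMC. arXiv:1707.09705.
13. L. A. Stefanski, R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
14. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
15. S. L. Scott et al. Bayes and big data: the consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.*, 2016.
16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
17. C. J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, MIT Press, 2016.
18. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

## Appendix A. Theoretical results

For a signed measure, write $\|\beta\|=\sup_{|\varphi|\le1}|\beta(\varphi)|$. Let $[mq_\theta]$ be a count vector with total $m$, obtained by rounding each entry of $mq_\theta$ up or down by a fixed rule. Put $\Sigma_\theta=\operatorname{diag}(q_\theta)-q_\theta q_\theta^\top$.

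The count vector $x$ of an island's sample has the law
$$h_t(x)=\prod_j\binom{t_j}{x_j}\Big/\binom mk .$$
Given $x$, the order of the list is uniform. Hence the conditional law of $(W_p,\nu_p)$ given $x$ does not depend on $t$.

Let $\mathbb L=\{v\in\mathbb Z^K:\sum_jv_j=0\}$. Define the smoothed frequencies $\tilde q=(x+\zeta)/k$, where $\zeta$ is independent and uniform on a fixed fundamental cell of $\mathbb L$. Note that $\tilde q$ determines $x$.

### A.1 Assumption, Proposition and Lemmas

**Assumption A.1.** The set $\Theta\subset\mathbb R^d$ is compact with non-empty interior, and $d\ge2$. The map $\theta\mapsto q_\theta$ is injective on $\Theta$ and smooth on a neighbourhood of it. It has positive entries and non-singular Fisher information. The prior has a continuous positive density on $\Theta$.

We first collect some classical facts. Let $\hat\theta(v)$ maximize $\sum_jv_j\log q_\theta(j)$ over $\Theta$, and put $\theta_t=\hat\theta(t/m)$.

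**Proposition A.2.** *Under Assumption A.1:*

*(i) The map $\hat\theta$ is uniquely defined and smooth near $\{q_\theta:\theta\in\Theta_0\}$. It satisfies $\hat\theta(q_\theta)=\theta$, and its derivative $G$ at $q_\theta$ satisfies $G\Sigma_\theta G^\top=\mathcal I(\theta)^{-1}$.*

*(ii) As $m\to\infty$, uniformly over $t\in\mathcal T_m$,*
$$\big\|\pi_t-\mathcal N\big(\theta_t,(\lambda m\mathcal I(\theta_t))^{-1}\big)\big\|\to0,$$
$$\big\|\mathrm{Law}(\tilde q)-\mathcal N\big(t/m,\Sigma_{\theta_t}/(\kappa m)\big)\big\|\to0,$$
$$\big\|\mathrm{Law}(\hat\theta(\tilde q))-\mathcal N\big(\theta_t,(\kappa m\mathcal I(\theta_t))^{-1}\big)\big\|\to0.$$

*(iii) If $\theta\in\Theta_0$, $|t-mq_\theta|\le2\sqrt m$ and $m$ is large, then $t$ has multinomial probability at least $cm^{-(K-1)/2}$ under $q_\theta$.*

*(iv) For $x\sim h_t$ and $L>0$, $\ \mathbb P(|x-kt/m|_\infty>L\sqrt m)\le2Ke^{-2L^2}$.*

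Part (i) is the implicit function theorem. The first limit in (ii) is the Bernstein–von Mises theorem, here a direct application of Laplace's method. The second limit and (iii) are the local limit theorems given by Stirling's formula. The third limit follows from the second by completing $\hat\theta$ to a local diffeomorphism and changing variables. Uniformity follows from compactness of $\Theta_0$. Part (iv) is Hoeffding's inequality for sampling without replacement [16].

The first lemma replaces arbitrary non-negative weights by bounded ones. Its proof uses the standard representation of weighted sampling as an exponential race; see for example [17].

**Lemma A.3.** *For a non-negative scheme and $s>0$, define*
$$\beta_t=P\,\mathbb E_t[(1-e^{-sW_1})\nu_1],\qquad\Lambda_t=\beta_t(\Theta).$$
*Then $\|\beta_t-\Lambda_t\pi_t\|\le\Lambda_t^2+\sqrt{\Lambda_t\,\mathcal E(t)}$.*

**Lemma A.4.** *Let Assumption A.1 hold and let $\lambda>\kappa$. There are $\eta\in(0,1/3)$ and $m_0$ such that the following holds for $m\ge m_0$ and $P\ge2$. Put*
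$$L=\sqrt{\log(2KP/\eta)},\qquad n=\lceil L/\eta\rceil,$$
*and suppose that $n\le\sqrt m$. Let $\theta^1,\dots,\theta^n\in\Theta_0$ be the vertices of a planar regular polygon of side $m^{-1/2}$. Let $e\in\mathbb L$ with $|e|\le\sqrt m$, and set $t^i=[mq_{\theta^i}]+e$. Then every non-negative scheme has $\mathcal E(t^i)>\eta^3$ for some $i$.*

A *Gaussian scheme* is Algorithm 1 with the island's input replaced by $X_p\sim\mathcal N(\mu,\sigma^2I_2)$ and the target replaced by $\mathcal N(\mu,I_2)$. Its error $\mathcal E(\mu)$ is defined by (2).

**Lemma A.5.** *For each $\sigma>0$ there are $c,P_0>0$ with the following property. For each $P\ge P_0$ there is $\rho>0$ such that every signed Gaussian scheme satisfies*
$$\sup_{|\mu|=\rho}\mathcal E(\mu)\ge c\max\{P^{-1},\ (\log P)^{-8}P^{-1/\sigma^2}\}.$$

### A.2 Proof relating to Lemma A.3

Given the island outputs, let $T_p$ be independent exponential times with rates $W_p$. Let $J$ be the index of the smallest, and let $M=\#\{p:T_p\le s\}$. The islands are independent, so $\mathbb EM=\Lambda_t$ and $\mathbb EM(M-1)\le\Lambda_t^2$.

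For $|\varphi|\le1$ put $\bar\varphi=\varphi-\pi_t(\varphi)$. Then
$$\beta_t(\varphi)-\Lambda_t\pi_t(\varphi)=\mathbb E\sum_p\mathbf 1\{T_p\le s\}\,\nu_p(\bar\varphi).$$
Since $|\nu_p(\bar\varphi)|\le2$, the terms with $p\ne J$ contribute at most $2\,\mathbb E(M-1)_+\le\Lambda_t^2$ in absolute value.

Given outputs with positive total weight, $J$ is independent of $\min_pT_p$ and equals $p$ with probability $W_p/\sum_{p'}W_{p'}$. The term $p=J$ therefore contributes
$$\mathbb E\big[\mathbf 1\{M\ge1\}(\hat\varphi-\pi_t(\varphi))\big].$$
By Cauchy–Schwarz, this is at most $\sqrt{\Lambda_t\mathcal E(t)}$ in absolute value. ∎

### A.3 Proof relating to Lemma A.4

Constants in this proof do not depend on $\eta$, which we take small. We then take $m_0$ large depending on $\eta$, so that in particular every $t^i$ lies in $\mathcal T_m$. The hypotheses give
$$1/n\le L/n\le\eta,\qquad L/\sqrt m\le\eta.\tag{4}$$
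Suppose that $\mathcal E(t^i)\le\eta^3$ for all $i$.

**Step 1: the vertex with the largest weights.** The function $s\mapsto\max_i\Lambda_{t^i}$ is continuous and vanishes at $0$. Its limit at infinity is at least $\mathbb P_{t^1}(\sum_pW_p>0)\ge1-\eta^3/4$. Choose $s$ so that its value is $\eta$.

Let $(\theta,t)$ be a maximizing vertex and let $(\theta^\pm,t^\pm)$ be its two neighbours. Using Lemma A.3,
$$\Lambda_t=\eta,\qquad\Lambda_{t^\pm}\le\eta,\qquad\|\beta_{t^\pm}-\Lambda_{t^\pm}\pi_{t^\pm}\|\le2\eta^2.\tag{5}$$

Put $\delta^\pm=t^\pm-t$ and
$$Q=m(\theta^+-\theta)^\top\mathcal I(\theta)(\theta^+-\theta)\in[1/C,C].$$
The polygon satisfies $|\theta^++\theta^--2\theta|\le C/(n\sqrt m)$. Taylor expansion of $q_\theta$, together with $n\le\sqrt m$, gives
$$|\delta^\pm|\le C\sqrt m,\qquad|\delta^++\delta^-|\le\frac{C\sqrt m}n,\qquad\sum_j\frac{(\delta^\pm_j)^2}{t_j}=Q+O(1/n).\tag{6}$$

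We will bound the Hellinger affinity $H(\beta,\beta')=\int\sqrt{d\beta\,d\beta'}$ of $\beta_{t^+}$ and $\beta_{t^-}$ from both sides.

**Step 2: accuracy makes the affinity small.** By Proposition A.2(i),
$$\theta_{t^+}-\theta_{t^-}=\theta^+-\theta^-+O(1/m)=2(\theta^+-\theta)+O\big(1/(n\sqrt m)\big).$$
Two Gaussians with common covariance $\Sigma$ and mean difference $b$ have affinity $\exp(-b^\top\Sigma^{-1}b/8)$. Proposition A.2(ii) therefore gives
$$H(\pi_{t^+},\pi_{t^-})\le e^{-\lambda Q/2}+C\eta.$$
The affinity is the inner product of square-root densities, and $\|\sqrt\beta-\sqrt{\beta'}\|_2^2\le\|\beta-\beta'\|$. Hence (5) yields
$$H(\beta_{t^+},\beta_{t^-})\le\eta\,(e^{-\lambda Q/2}+C\eta)+3\eta^{3/2}.\tag{7}$$

**Step 3: subsampling makes the affinity large.** Call $x$ *typical* if $|x-kt/m|_\infty\le L\sqrt m$, and fix such an $x$. Up to a factor depending only on $x$, we have $h_u(x)=e^{\ell(u)}$, where
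$$\ell(u)=\sum_j\big[\log\Gamma(u_j+1)-\log\Gamma(u_j-x_j+1)\big].$$
On the segments from $t$ to $t^\pm$ we have $x_j/u_j=f+O(L/\sqrt m)$. By (4), both $u_j$ and $u_j-x_j$ are at least $cm$ there.

The first two derivatives of $\log\Gamma(y+1)$ are $\log y+O(1/y)$ and $1/y+O(1/y^2)$. Thus
$$\partial_j\ell(t)=-\log(1-f)+O(L/\sqrt m),\qquad\partial_j^2\ell(u)=-\frac\kappa{t_j}\big(1+O(L/\sqrt m)\big),$$
and the mixed derivatives vanish. The entries of $\delta^++\delta^-$ sum to zero, so the constant $-\log(1-f)$ cancels in the Taylor expansion. By (4) and (6),
$$\ell(t^+)+\ell(t^-)-2\ell(t)=-\kappa Q+O(\eta).$$
For typical $x$, therefore,
$$\sqrt{h_{t^+}(x)h_{t^-}(x)}\ge e^{-\kappa Q/2-C\eta}\,h_t(x).$$

The measure $a_x=P\,\mathbb E[(1-e^{-sW_1})\nu_1\mid x]$ is non-negative, has mass at most $P$, and does not depend on the data set. We have $\beta_u=\sum_xh_u(x)a_x$ for every count vector $u$. By Proposition A.2(iv), atypical $x$ contribute at most $2KPe^{-2L^2}\le\eta^2$ to $\Lambda_t$. Cauchy–Schwarz in $x$ now gives
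$$H(\beta_{t^+},\beta_{t^-})\ge\sum_x\sqrt{h_{t^+}(x)h_{t^-}(x)}\;a_x(\Theta)\ge e^{-\kappa Q/2-C\eta}(\eta-\eta^2).\tag{8}$$

Together, (7) and (8) imply $e^{-\kappa Q/2}\le e^{-\lambda Q/2}+C\sqrt\eta$. Since $\kappa<\lambda$ and $Q\in[1/C,C]$, this is false for small $\eta$. ∎

### A.4 Proof relating to Lemma A.5

**The bound $c/P$.** Take $\rho\ge\sigma$, and two points of the circle at distance $\sigma/\sqrt P$. The two laws of $(X_1,\dots,X_P)$ can be coupled to agree with probability at least $1/2$. Let $\varphi=\pm1$ on the two sides of the perpendicular bisector. Its target expectations differ by at least $c/\sqrt P$. One of the two errors is therefore at least $c/P$.

**Setup for the second bound.** Put
$$\omega=\frac{\sqrt{\log P}}\sigma,\qquad\tau=\sigma^2\omega,\qquad\eta=\frac{c_0}{(\log P)^2}.$$
Here $c_0$ is a small absolute constant. The constants $C$ below do not depend on $c_0$, although $P_0$ may.

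Take $\rho$ with $\omega\rho\in\mathbb N$, and parametrize the circle by arc length: $\mu(z)=\rho(\cos(z/\rho),\sin(z/\rho))$. Use the complex test function $\varphi(\theta)=e^{i\omega\rho\arg\theta}$. By symmetry, its target expectation at $\mu(z)$ is $\alpha e^{i\omega z}$ for a real $\alpha\le1$. Dominated convergence gives $\alpha\to e^{-\omega^2/2}$ as $\rho\to\infty$. Fix $\rho\ge\sigma$ so large that
$$\alpha\ge\tfrac12P^{-1/(2\sigma^2)},\qquad\rho\ge P\tau^2/(\sigma\eta^2).\tag{9}$$

Let
$$V_p=(W_p,\ W_p\nu_p(\varphi)/\alpha)\in\mathbb R\times\mathbb C,\qquad V=\sum_pV_p.$$
Define the linear map $\Delta_z(w,u)=u-e^{i\omega z}w$, which has norm $\sqrt2$. Put $\epsilon=\min\{\sqrt2,\,|\hat\varphi/\alpha-e^{i\omega z}|\}$, with $\epsilon=\sqrt2$ if the weights sum to zero. Then
$$|\Delta_zV|\le\epsilon|V|,\qquad\mathbb E_z\epsilon^2\le2\,\mathcal E(\mu(z))/\alpha^2,\tag{10}$$
where the second bound uses the real and imaginary parts of $\varphi$. By (9) and (10), it suffices to reach a contradiction from the assumption that $\mathbb E_z\epsilon^2\le\eta^4$ for all $z$.

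**Step 1: clipping at the largest scale.** For $s>0$ let
$$Y_p=\frac{sV_p}{\max\{1,|sV_p|\}},\qquad S=\sum_pY_p.$$
Then
$$\mathbb E_z|S|^2=P\,\mathbb E_z|Y_1|^2+P(P-1)|\mathbb E_zY_1|^2.\tag{11}$$
This is continuous in $(s,z)$, periodic in $z$, and zero at $s=0$. As $s\to\infty$, its lower limit is at least $P\,\mathbb P_z(V_1\ne0)\ge\mathbb P_z(\sum_pW_p\ne0)\ge1/2$. We can therefore fix $s$ with
$$\max_z\mathbb E_z|S|^2=\eta.\tag{12}$$

We claim that $\mathbb E_z|\Delta_zS|^2\le C\eta^2$ for all $z$. Let $B_p=\{|sV_p|>1\}$. By (11), $P\,\mathbb P_z(B_p)\le\eta$, and every partial sum of the $Y_p$ has second moment at most $\eta$. Expanding the fourth power and using $|Y_p|\le1$ gives $\mathbb E_z|S|^4\le C$. There are three cases.

- *No $B_p$ occurs.* Then $S=sV$. By (10), the contribution is at most $(\mathbb E\epsilon^4)^{1/2}(\mathbb E|S|^4)^{1/2}\le C\eta^2$.

- *Exactly one $B_p$ occurs.* Then $sV=rY_p+S_{-p}$, where $r>1$, $|Y_p|=1$ and $S_{-p}=S-Y_p$. By (10),
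$$r|\Delta_zY_p|\le\epsilon(r+|S_{-p}|)+\sqrt2|S_{-p}|,$$
so $|\Delta_zS|\le\epsilon+3\sqrt2|S_{-p}|$. Since $S_{-p}$ is independent of $B_p$, the contribution is at most $2\eta^4+36\sum_p\mathbb P(B_p)\,\eta\le C\eta^2$.

- *At least two occur.* By independence, the contribution is at most
$$\sum_{p<p'}\mathbb P(B_p)\mathbb P(B_{p'})\cdot2\,\mathbb E(2+|S-Y_p-Y_{p'}|)^2\le C\eta^2.$$

This proves the claim. Write $P\,\mathbb E_zY_1=(D(z),A(z))$, and note that $D$ is real. Expanding $\mathbb E_z|\Delta_zS|^2$ as in (11) gives
$$P\,\mathbb E_z|\Delta_zY_1|^2\le C\eta^2,\qquad|A(z)-e^{i\omega z}D(z)|\le C\eta.\tag{13}$$

**Step 2: the first term of (11) is small.** Choose $z'$ with $|z'-z|\le4/\omega$ and $e^{i\omega z'}=-e^{i\omega z}$. For a single island, the log-likelihood ratio of $z$ against $z'$ is $\mathcal N(b^2/2,b^2)$ under $z$, with $b\le4/\sqrt{\log P}$. For large $P$, it exceeds $13$ with probability at most $P^{-4}$. Applying (13) at $z'$,
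$$P\,\mathbb E_z|\Delta_{z'}Y_1|^2\le e^{13}P\,\mathbb E_{z'}|\Delta_{z'}Y_1|^2+2P^{-3}\le C\eta^2.$$
The parallelogram law gives $|\Delta_zY_1|^2+|\Delta_{z'}Y_1|^2=2|Y_1|^2$. Hence, for all $z$,
$$P\,\mathbb E_z|Y_1|^2\le C\eta^2.\tag{14}$$

**Step 3: the second term of (11) is small.** We bound $D(0)$. The same argument applies at any point of the circle, after a rotation and multiplication of $A$ by a phase.

Define $D_0,A_0$ like $D,A$, with $\mu(z)$ replaced by the point $(\rho,z)$ of the tangent line. Then $D_0(0)=D(0)$. The two points are at distance at most $z^2/(2\rho)$. So the expectation of any single-island quantity bounded by one changes by at most $z^2/(2\rho\sigma)$.

Now draw $z$ from the $\mathcal N(0,\tau^2)$ density $\gamma$, and run one island on $X\sim\mathcal N((\rho,z),\sigma^2I_2)$. By (9), (13) and (14),
$$P\,\mathbb E|Y_1|^2\le C\eta^2,\qquad\int|A_0(z)-e^{i\omega z}D_0(z)|\,\gamma(z)\,dz\le C\eta.\tag{15}$$
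Given $X$, the variable $z$ is independent of $Y_1$ and is Gaussian with variance $v=\sigma^2\tau^2/(\sigma^2+\tau^2)$. Our choice of $\tau$ gives $v\omega^2\ge\log P-1$.

For $F\in\{A_0,D_0\}$, put $\hat F(\xi)=\int F(z)e^{-i\xi z}\gamma(z)\,dz$. Conditioning on $X$ and using (15),
$$|\hat F(\xi)|\le P\,\mathbb E|Y_1|\,e^{-v\xi^2/2}\le C\eta\sqrt P\,e^{-v\xi^2/2}\le C\eta\,e^{-v(\xi^2-\omega^2)/2}.\tag{16}$$
By (15), $|\hat D_0(\xi)-\hat A_0(\xi+\omega)|\le C\eta$. With (16), this shows that $|\hat D_0(\xi)|\le C\eta$ for $\xi\ge0$. Because $D_0$ is real, the same holds for $\xi\le0$.

Use this bound on $[-\omega,\omega]$ and (16) outside it. The result is $\int|\hat D_0|\le C\eta\omega$. Fourier inversion for the continuous integrable function $D_0\gamma$ gives
$$|D(0)|\le C\eta\,\omega\tau=C\eta\log P.$$

Thus $|D|\le C\eta\log P$ on the whole circle, and the same holds for $|A|$ by (13). Substituting these bounds and (14) into (11) and (12),
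$$\eta\le C\eta^2(\log P)^2=Cc_0\,\eta.$$
This is a contradiction for small $c_0$. ∎

### A.5 Proof relating to Theorem 4.1

Take $\eta$ and $n$ from Lemma A.4. Then $n\le C\sqrt{\log P}$, and the polygon has circumradius at most $n/\sqrt m$. Choose $c$ so small that, for $P\le e^{cm}$, the quantity $C\sqrt{(\log P)/m}$ is at most one and at most half the radius of $\Theta_0$.

Part (a), and with it the bound on $R_m^+(P)$, is Lemma A.4 with $e=0$.

For (b), fix the orientation of the polygon. Draw its centre uniformly from the ball concentric with $\Theta_0$ of half the radius. Independently, draw $e$ uniformly from $\{e\in\mathbb L:|e|\le\sqrt m\}$, a set with at least $cm^{(K-1)/2}$ elements.

Each $\theta^i$ has law at most $C\pi_0$. By Proposition A.2(iii), the conditional law of $t^i$ given $\theta^i$ is at most $C$ times the multinomial law under $q_{\theta^i}$. So the law of $t^i$ is at most $C$ times the law of $t$ under the Bayesian model. Lemma A.4 gives
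$$1\le\sum_{i=1}^n\mathbb P(\mathcal E(t^i)>\eta^3)\le Cn\,\mathbb P(\mathcal E(t)>\eta^3),$$
which proves (b). ∎

### A.6 Proof relating to Theorem 4.2

Put $\sigma^2=\lambda/\kappa$ and fix $P$.

**Lower bounds.** Take $\rho$ from Lemma A.5. Let $\theta_0$ be the centre of $\Theta_0$ and put $E=(\lambda m\mathcal I(\theta_0))^{1/2}$. For $\mu\in\mathbb R^2$ with $|\mu|=\rho$, set
$$\theta(\mu)=\theta_0+E^{-1}(\mu,0,\dots,0),\qquad t(\mu)=[mq_{\theta(\mu)}].$$
Let $\Pi(\theta)$ be the first two coordinates of $E(\theta-\theta_0)$, and let $\dot q$ be the Jacobian of $q_\theta$ at $\theta_0$.

By Proposition A.2, two approximations hold in total variation, uniformly on the circle. The image of $\pi_{t(\mu)}$ under $\Pi$ tends to $\mathcal N(\mu,I_2)$. The law of $\tilde q$ is within $o(1)$ of
$$\mathcal N\big(q_{\theta_0}+\dot qE^{-1}(\mu,0,\dots,0),\ \Sigma_{\theta_0}/(\kappa m)\big).\tag{17}$$
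Inverting $\Sigma_{\theta_0}$ on the zero-sum subspace, we have $\dot q^\top\Sigma_{\theta_0}^{-1}\dot q=\mathcal I(\theta_0)$. So (17) is a Gaussian shift family with Fisher information $\sigma^{-2}I_2$ for $\mu$. By sufficiency, it can be simulated from $X\sim\mathcal N(\mu,\sigma^2I_2)$ without knowing $\mu$.

Given any signed scheme, build a Gaussian scheme as follows. Simulate (17) from $X$ and recover $x$ from its lattice cell, using a fixed count vector if the result is invalid. Order the corresponding list at random, run the island, and push $\nu_p$ forward by $\Pi$.

The loss in (2) is bounded and Lipschitz, and $P$ is fixed. So this Gaussian scheme has $\mathcal E(\mu)\le\mathcal E(t(\mu))+o(1)$, uniformly over schemes and over the circle. Both lower bounds follow from Lemma A.5.

**Upper bounds.** Each island uses $W=1$. It computes $\tilde\theta=\hat\theta(\tilde q)$, draws an independent $Y\in\mathbb R^d$ specified below, and sets
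$$\theta'=\tilde\theta+(\lambda m\mathcal I(\tilde\theta))^{-1/2}Y.$$
A point outside $\Theta$, which occurs with probability $o(1)$, is replaced by $\tilde\theta$.

Use the coordinates $(\lambda m\mathcal I(\theta_t))^{1/2}(\theta-\theta_t)$. By Proposition A.2(ii), the target tends to $\mathcal N(0,I)$ and the law of $\tilde\theta$ tends to $\mathcal N(0,\sigma^2I)$, in total variation and uniformly in $t$. The increment $\theta'-\tilde\theta$ becomes $BY$, where $B$ depends on $\tilde\theta$ and tends to $I$ in probability. The image of an integrable density under $B$ converges in $L^1$ as $B\to I$. We may therefore replace $B$ by $I$ in computing the limiting bias.

*Case $\sigma\le1$.* Take $Y\sim\mathcal N(0,(1-\sigma^2)I)$, so that $Y=0$ when $\sigma=1$, and output $\nu=\delta_{\theta'}$. The bias is $o(1)$ and the variance is at most $1/P$. This proves (a).

*Case $\sigma>1$.* Let $\omega^2=\sigma^{-2}\log P$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define the real Schwartz function $g$ by its Fourier transform
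$$\hat g(\xi)=e^{(\sigma^2-1)|\xi|^2/2}\,\chi(|\xi|^2-\omega^2).$$
Then $\int g=1$. Draw $Y$ from the density $|g|/\|g\|_1$, put $b=\|g\|_1\operatorname{sign}g(Y)$, and output
$$\nu=(1-b)\,\delta_{\tilde\theta}+b\,\delta_{\theta'}.$$
Since $\mathbb Eb=1$, the mean of $\nu$ tends to $g*\mathcal N(0,\sigma^2I)$. Also $\|\nu\|\le3\|g\|_1$. Hence
$$\mathcal E(t)\le\frac{9\|g\|_1^2}P+\|g*\mathcal N(0,\sigma^2I)-\mathcal N(0,I)\|^2+o(1).$$

Cauchy–Schwarz and Plancherel bound $\|F\|_1$ by a constant times the sum of the $L^2$ norms of the derivatives of $\hat F$ up to order $d$. For $g$, this gives
$$\|g\|_1^2\le C\omega^{3d}e^{(\sigma^2-1)\omega^2}=C\omega^{3d}P^{1-1/\sigma^2}.$$
The bias has Fourier transform $e^{-|\xi|^2/2}(\chi(|\xi|^2-\omega^2)-1)$, so its squared norm is at most
$$C\int_{|\xi|\ge\omega}|\xi|^{2d}e^{-|\xi|^2}d\xi\le C\omega^{3d}P^{-1/\sigma^2}.$$
This proves (b). ∎

### A.7 Proof relating to Proposition 4.3

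Put $E=(\lambda m\mathcal I(\theta_0))^{1/2}$ and work in the coordinates $E(\theta-\theta_0)$. Each island computes $X=E(\hat\theta(\tilde q)-\theta_0)$ and uses the rule (3). By Proposition A.2 and boundedness of the loss, it suffices to treat $X\sim\mathcal N(\mu,\sigma^2I)$ with target $\mathcal N(\mu,I)$, where $|\mu|\le Cr$ and $\sigma^2=\lambda/\kappa>1$.

The normalized weight $w=W/\mathbb EW$ is the density of $\mathcal N(\sigma^2\mu,\sigma^4I)$ with respect to $\mathcal N(\mu,\sigma^2I)$. Let $a=1/\sigma^2$. Since $(1+a)/\sigma^4>a/\sigma^2$, a Gaussian integral gives $\mathbb Ew^{1+a}\le e^{Cr^2}$.

Let $\bar\varphi$ be $\varphi$ minus its target expectation, and let $\epsilon$ be the error of (1). Because $|\epsilon|\le2$,
$$|\epsilon|\le\Big|\frac1P\sum_pw_p\,\bar\varphi(X_p/\sigma^2)\Big|+2\,\Big|\frac1P\sum_p(w_p-1)\Big|.$$
Both sums have independent centred terms. For such terms and $1\le b\le2$, the von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_pZ_p|^b\le2\sum_p\mathbb E|Z_p|^b$. Taking $b=1+a$,
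$$\mathbb E\epsilon^2\le2\,\mathbb E|\epsilon|^{1+a}\le e^{Cr^2}P^{-a}=e^{Cr^2}P^{-\kappa/\lambda}.\qquad∎$$
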